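# Market Share Equilibria in Femtocell Markets With Log-Concave Valuations and Arbitrary QoS Degradation at the Entrant

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the market share (Cournot) game of Ren, Park, and van der Schaar, in which a congested entrant network service provider (NSP) competes with an incumbent whose quality of service (QoS) is constant and higher. The users' valuations have a positive, continuously differentiable density $f$ on $[0,\beta]$. The known existence theorem for this game limits how fast the entrant's QoS may degrade. We show that, if $f$ is log-concave, a pure Nash equilibrium exists for every continuous QoS function of the entrant and any number of such incumbents. Log-concavity cannot be weakened to $\rho$-concavity for any $\rho<0$, or to a non-decreasing hazard rate. For one incumbent, we give a criterion that strictly contains the known theorem. Within a class that includes all densities with a non-decreasing hazard rate, we also characterize those that guarantee an equilibrium for every non-increasing QoS function. Finally, we let every NSP have an arbitrary non-increasing QoS function. With two NSPs and log-concave $f$, an equilibrium is guaranteed if and only if $\alpha f(\alpha)$ is non-decreasing. With an unrestricted number of NSPs, it is guaranteed if and only if $f$ is uniform.

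## I. Introduction

Femtocells let a new network service provider (NSP) offer indoor wireless service with little spectrum, but the resulting quality of service (QoS) depends on the load. The form of this dependence is set by the spectrum sharing scheme. For instance, throughput may stay nearly flat until a dedicated band fills up, and then drop abruptly. To compare schemes, an entrant must predict the outcome of competition under each of them. This requires that the competition have an equilibrium.

Ren, Park, and van der Schaar [1] modeled this competition as a game in which an incumbent and an entrant choose market shares. Their Theorem 3 gives a pure Nash equilibrium (NE) when the density $f$ of the users' valuations is non-increasing and two inequalities make the game supermodular after a change of sign. These inequalities force $\lambda g(\lambda)$ to be non-decreasing on $[0,1/2]$, where $g$ is the entrant's QoS function. They therefore exclude abrupt degradation, even for uniform valuations. Under abrupt degradation the entrant's revenue can have several peaks, so the usual quasi-concavity argument also fails.

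In this paper, we determine when the restriction on $g$ can be removed. We assume throughout that $f$ is positive and continuously differentiable on $[0,\beta]$. Our starting point is that the entrant's best response can jump only between market shares that give it equal revenue. Comparing the incumbent's incentives at two such shares eliminates $g$.

In the first part of the paper, the incumbents have constant QoS above that of the entrant. For one incumbent, we obtain an existence criterion that strictly contains [1, Theorem 3] (Theorem 1). Under two mild conditions on $f$, we then give a necessary and sufficient condition for an NE to exist for all non-increasing $g$ (Theorem 2). Our main result (Theorem 3) is that a log-concave $f$ guarantees an NE for every continuous $g$ and any number of incumbents. Counterexamples show that this fails under two natural weakenings of log-concavity.

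In the second part, the incumbents may be congested as well. We characterize the log-concave densities that guarantee an NE for two NSPs (Theorem 4), and we show that only the uniform density guarantees one for every number of NSPs (Theorem 5). Multiple incumbents and congested incumbents were both listed as future work in [1].

Section II discusses earlier work, and Section III sets up the model. Sections IV, V, and VI treat one incumbent, multiple incumbents, and congested incumbents, respectively. Section VII returns to the entry decision, and Section VIII concludes. Proofs are in the appendices.

## II. Related Work

The game studied here appears in [1] and in its precursor [2]. For homogeneous goods, Novshek [3] proved the existence of a Cournot equilibrium with general costs under a condition that, in our setting, is a non-decreasing hazard rate. Amir [4] used log-concave inverse demand instead, and Ewerhart [5] unified such conditions. These results do not apply here, because the NSPs face different prices and the entrant's market share changes the quality gap. Indeed, we show that Novshek's condition is not sufficient in our game. Quantity competition with vertical differentiation was studied in [6], [7], but without congestion. Generalized concavity of the taste distribution was used for price competition in [8], and log-concavity was used for a vertically differentiated duopoly in [9]. In those papers, quality does not vary with demand. Cournot competition with congestion was considered in [10], [11], where congestion is a cost added to the price rather than a loss of quality that users value differently.

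Several of our tools are classical. Fixed point arguments for maps that jump in only one direction go back to [12]–[14]. Solving backwards from total output is used in [3], and the passage from concave industry revenue to concave individual revenue is from [15]. Theorem 4 uses single crossing [16] and Tarski's theorem [17]. The positive half of Theorem 5 is a potential argument in the sense of [18]. The question of which primitives guarantee an equilibrium in all instances follows work on congestion games such as [19].

## III. Model

### A. NSPs

There are $n$ NSPs $\mathcal S_1,\dots,\mathcal S_n$. NSP $\mathcal S_i$ chooses a market share $\lambda_i\in[0,1]$ and provides the QoS $q_i=g_i(\lambda_i)$. Unless stated otherwise, we impose the following.

*Assumption 1:* Each $g_i$ is positive, non-increasing, and continuously differentiable on $[0,1]$.

### B. Users

There is a unit mass of users. A user with valuation $\alpha$ obtains $\alpha q_i-p_i$ from $\mathcal S_i$ at price $p_i$, and zero from not subscribing.

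*Assumption 2:* The valuations have a distribution $F$ on $[0,\beta]$ whose density $f$ is positive and continuously differentiable on $[0,\beta]$.

Assumption 2 holds throughout the paper and is also made in [1, Theorem 3]. Let $z(s)=F^{-1}(1-s)$. A profile $\lambda$ is *feasible* if $\sum_i\lambda_i\le1$. At a feasible profile, the indifference conditions of the marginal users determine the market-clearing prices (cf. [7]), and $\mathcal S_i$ earns

$$
r_i(\lambda,q)=\lambda_i\int_0^{q_i}z\Big(\lambda_i+\sum_{j\ne i:\,q_j\ge u}\lambda_j\Big)\,du. \tag{1}
$$

At an infeasible profile, all revenues are zero.

*Definition 1:* An *NE* is a feasible profile at which no NSP can raise its revenue by changing its own market share.

For one incumbent and one entrant, (1) is the revenue in [1], and Definition 1 gives exactly the pure equilibria of the game $\tilde{\mathcal G}_C$ of [1].

### C. Notation and Remarks

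Define

$$
v=-z',\qquad \eta=\frac vz,\qquad \kappa=-\frac{v'}{v},\qquad \ell_t(s)=z(s)-t\,v(s),\qquad m(s)=\ell_s(s).
$$

At $\alpha=z(s)$, we have $v=1/f(\alpha)$, $\eta=1/(\alpha f(\alpha))$, and $\kappa=-f'(\alpha)/f(\alpha)^2$. The function $\eta$ is defined on $[0,1)$ and tends to infinity at $1$. The quantity $\ell_t(s)$ is the marginal revenue per unit of QoS of an NSP with share $t$ when the total share is $s$. Differentiation gives

$$
\ell_t'=-v\,(1-t\kappa),\qquad m'(s)=-v(s)\,[2-s\kappa(s)],\qquad \eta'=\eta\,(\eta-\kappa). \tag{2}
$$

Let $\sigma\in(0,1)$ be the smallest zero of $m$. Then $\sigma\eta(\sigma)=1$, and $s\eta(s)<1$ for $s<\sigma$. Section IV uses two conditions on $f$.

*Condition R:* $s\kappa(s)\le2$ for all $s\in[0,1]$.

*Condition M:* $\eta'(s)>0$ for all $s\in(\sigma,1)$.

*Remark 1 (Meaning of the conditions):* Condition R says that the monopoly revenue $sz(s)$ is concave. Condition M says that $\alpha f(\alpha)$ has a positive derivative below the monopoly threshold $z(\sigma)$. The hazard rate $f/(1-F)$ is non-decreasing if and only if $s\kappa(s)\le1$ for all $s$. This implies both conditions, since $m$ is then strictly decreasing and $\eta(s)>1/s\ge\kappa(s)$ for $s>\sigma$.

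*Remark 2 (Concavity):* The map $t\mapsto tz(t+c)$ has second derivative $-v(t+c)[2-t\kappa(t+c)]$. Under Condition R, this is non-positive for $c\ge0$ and negative for $c>0$. By (1), an NSP with constant QoS therefore has a concave revenue on its feasible interval.

*Remark 3 (Positive revenues):* At an NE, the total share is less than one. Otherwise, an NSP with the lowest QoS among those with subscribers earns zero, and it would gain by choosing a small positive share. It follows that every NSP earns a positive revenue at an NE.

## IV. Femtocell Market With One Incumbent

In this section, the incumbent has constant QoS $q_1$ and share $x$. The entrant has share $y$ and a QoS function $g<q_1$. Their revenues are

$$
R_1=x\big[(q_1-g(y))z(x)+g(y)z(x+y)\big],\qquad R_e=y\,g(y)\,z(x+y). \tag{3}
$$

For $0\le t\le x$ and $0<y<1-x$, let

$$
D_t(x,y)=\ell_t(x)-\ell_t(x+y),\qquad \phi_t(x,y)=\frac{D_t(x,y)}{y\,z(x+y)}. \tag{4}
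$$

We write $D$ and $\phi$ when $t=x$. The incumbent's marginal revenue is then

$$
\partial_xR_1=q_1m(x)-g(y)D(x,y)=q_1m(x)-R_e(x,y)\,\phi(x,y). \tag{5}
$$

In the last expression, $g$ enters only through the entrant's revenue.

### A. Existence of Equilibrium

For $0<x<\sigma$, define

$$
J(x)=\{y\in(0,1-x):\ y\,\eta(x+y)\le1<x\,\eta(x+y)\}.
$$

Every $y\in J(x)$ satisfies $y<x$ and $x+y>\sigma$. Under Condition M, $J(x)$ is therefore a possibly empty interval.

**Theorem 1.** *Suppose that Conditions R and M hold. Suppose also that, for each $x\in(0,\sigma)$, there is a real number $\mu$ such that*

$$
y\mapsto g(y)\,D(x,y)\,R_e(x,y)^{-\mu} \tag{6}
$$

*is non-decreasing on $J(x)$. Then the game has an NE.*

*Proof:* See Appendix B. □

In our notation, [1, Theorem 3] assumes that $f$ is non-increasing and that, for all $(x,y)\in[0,1/2]^2$,

$$
v(x+y)\,[1-x\kappa(x+y)]\,g(y)+D(x,y)\,g'(y)\ge0, \tag{7}
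$$

$$
[1-y\kappa(x+y)]\,g(y)+y\,g'(y)\ge0. \tag{8}
$$

**Corollary 1.** *These hypotheses imply those of Theorem 1 with $\mu=0$.*

*Proof:* See Appendix B. □

The inclusion is strict. For uniform valuations, $\phi=1/(1-x-y)$, so Theorem 1 applies with $\mu=1$ to every $g$, including those that violate (8).

### B. Arbitrary QoS Functions

With $\mu=1$, the function (6) is $\phi(x,\cdot)$, which does not involve $g$. The resulting condition is also necessary.

**Theorem 2.** *Suppose that Conditions R and M hold. An NE exists for every $q_1$ and every $g<q_1$ satisfying Assumption 1 if and only if*

$$
y\,v(x+y)\,[1-x\kappa(x+y)]\ \ge\ [1-y\,\eta(x+y)]\,D(x,y) \tag{9}
$$

*for all $x\in(0,\sigma)$ and $y\in J(x)$.*

*Proof:* See Appendix C. □

Inequality (9) is equivalent to $\partial_y\phi\ge0$. It says that the incumbent's marginal revenue does not rise when the entrant trades QoS for subscribers at constant revenue.

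## V. Femtocell Market With Multiple Incumbents

We now allow $N$ incumbents with constant QoS levels $q_1\ge\dots\ge q_N$. The next theorem is our main result. It does not require $g$ to be monotone or differentiable.

**Theorem 3.** *Suppose that $f$ is log-concave. For every $N\ge1$ and every continuous QoS function $g$ of the entrant with $0<g<q_N$, the game has an NE.*

*Proof:* See Appendix D. □

The theorem covers the uniform density and the normal, exponential, and logistic densities truncated to $[0,\beta]$. In contrast to [1], $f$ need not be non-increasing.

Log-concavity has two standard weakenings. One is a non-decreasing hazard rate. The other is $\rho$-concavity with $\rho<0$, which means that $f^\rho$ is convex [8]. Neither is sufficient.

**Proposition 1.** *In each of the following classes, there is a non-increasing density for which the game with one incumbent has no NE for some $q_1$ and some $g<q_1$ satisfying Assumption 1:*

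*(a) the $\rho$-concave densities, for any given $\rho<0$;*

*(b) the densities with a non-decreasing hazard rate and $1\le f\le e^\epsilon$ on their support, for any given $\epsilon>0$.*

*Proof:* See Appendix E. □

Thus, log-concavity is the exact threshold on the scale of $\rho$-concavity. Moreover, an NE can fail to exist for densities arbitrarily close to the uniform one.

## VI. Femtocell Market With Congested Incumbents

In this section, every NSP has an arbitrary QoS function satisfying Assumption 1. The QoS functions may cross, so the ranking of the NSPs may depend on their shares.

**Theorem 4.** *Let $n=2$, and suppose that $f$ is log-concave. An NE exists for all $g_1,g_2$ satisfying Assumption 1 if and only if $\alpha f(\alpha)$ is non-decreasing on $[0,\beta]$.*

*Proof:* See Appendix F. □

Since $1/\alpha+f'/f$ is decreasing, this condition reduces to $f(\beta)+\beta f'(\beta)\ge0$. For example, $f(\alpha)\propto e^{-c\alpha}$ guarantees an NE against uncongested incumbents for every $c$. It guarantees one between two congested NSPs exactly when $c\beta\le1$.

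**Theorem 5.** *An NE exists for every $n$ and all $g_1,\dots,g_n$ satisfying Assumption 1 if and only if $f$ is uniform.*

*Proof:* See Appendix G. □

The number of NSPs in our counterexample for a non-uniform density depends on that density.

## VII. Entry and Technology Selection

In [1], the entrant selects the technology that maximizes its equilibrium revenue minus its cost, or stays out. This comparison requires an NE for every technology on the menu. For log-concave $f$ and uncongested incumbents, Theorem 3 provides one for every technology with a continuous QoS function below the incumbents' levels. Its proof locates an NE by bisection on the incumbents' total share, whatever the number of incumbents. We do not claim uniqueness, so the entrant needs a selection rule when there are several equilibria.

## VIII. Conclusion

For log-concave valuations and uncongested incumbents of higher QoS, we showed that the market share game has a pure equilibrium however the entrant's QoS degrades. We also showed that this guarantee fails under weaker concavity assumptions, and we determined how it narrows when the incumbents are congested. Two questions remain open: a characterization for one incumbent without Conditions R and M, and a characterization for each fixed number $n\ge3$ of congested NSPs.

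## Appendix A: Auxiliary Lemmas

Since $\phi_0(x,y)=\int_0^1v(x+\tau y)\,d\tau\,/\,z(x+y)$, the function $\phi_0$ extends to $y=0$ as a $C^1$ function, with

$$
\partial_y\phi_0(x,0)=\eta(x)\,[\eta(x)-\kappa(x)/2]. \tag{10}
$$

**Lemma 1.** *Let $f$ be log-concave, $0\le t\le x$, and $0<y<1-x$.*

*(a) The function $\kappa$ is non-increasing, and $s\kappa(s)<1$ for all $s$. In particular, Conditions R and M hold.*

*(b) We have $\phi_t>0$ and $\partial_y\log\phi_t\ge\partial_y\log\phi_0$.*

*(c) If $\eta(u)\le\eta(x+y)$ for all $u\in[x,x+y]$, then $\partial_y\phi_t(x,y)>0$.*

*Proof:* (a) Let $I=1/v=f\circ z$. Then $I'=-(f'/f)\circ z$ is non-increasing, so $I$ is positive and concave. Hence $\kappa=(\log I)'$ is non-increasing, and $sI'(s)\le I(s)-I(0)<I(s)$. Remark 1 gives the last claim.

(b) Put $s=x+y$. By (2), $D_t=\int_x^sv(u)[1-t\kappa(u)]\,du$. By (a), the bracket is positive and non-decreasing in $u$. Thus $0<D_t\le[1-t\kappa(s)]D_0$, and

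$$
\partial_y\log D_t=\frac{v(s)[1-t\kappa(s)]}{D_t}\ge\frac{v(s)}{D_0}=\partial_y\log D_0 .
$$

(c) We have

$$
\partial_y\log\phi_0=\frac{v(s)}{z(x)-z(s)}+\eta(s)-\frac1y=\frac{\eta(s)}{1-z(s)/z(x)}-\frac1y .
$$

This is positive because $1-z(s)/z(x)<\log[z(x)/z(s)]=\int_x^s\eta\le y\,\eta(s)$. Now apply (b). ∎

Let $g$ be continuous and positive. For $x<1$, let $B(x)$ be the set of maximizers of $R_e(x,\cdot)$ on $[0,1-x]$. It is non-empty and contained in $(0,1-x)$. By the maximum theorem, $B$ has a closed graph over $[0,\bar x]$ for each $\bar x<1$.

**Lemma 2.** *Let $\Psi$ be continuous on $\{x\ge0,\ y>0,\ x+y<1\}$. Suppose that $\Psi(0,\cdot)>0$, and that $\Psi(\bar x,\cdot)<0$ for some $\bar x\in(0,1)$. Then there are $x\in[0,\bar x]$ and $y^+,y^-\in B(x)$ such that*

$$
\Psi(x,y^+)\ge0\ge\Psi(x,y^-),\qquad \eta(x+y^-)\le\eta(x+y^+). \tag{11}
$$

*Proof:* Bisection of $[0,\bar x]$ yields points $x_k^+<x_k^-$ with a common limit $x$, and $y_k^\pm\in B(x_k^\pm)$ with $\Psi(x_k^+,y_k^+)\ge0>\Psi(x_k^-,y_k^-)$. Along a subsequence, $y_k^\pm\to y^\pm\in B(x)$. This gives the first part of (11).

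For large $k$, all four sums $x_k^\pm+y_k^\pm$ are less than one. Multiply the inequalities $R_e(x_k^+,y_k^+)\ge R_e(x_k^+,y_k^-)$ and $R_e(x_k^-,y_k^-)\ge R_e(x_k^-,y_k^+)$, cancel the factors $yg(y)$, and take logarithms. The result is

$$
\int_{x_k^+}^{x_k^-}\eta(u+y_k^+)\,du\ \ge\ \int_{x_k^+}^{x_k^-}\eta(u+y_k^-)\,du .
$$

Divide by $x_k^--x_k^+$ and let $k\to\infty$. ∎

Our counterexamples are first built from *step functions*. By this we mean non-negative, non-increasing, left-continuous functions with finitely many values that are positive near $0$. Remark 3 remains valid for them. Each step function is a decreasing pointwise limit of functions satisfying Assumption 1.

**Lemma 3.** *Suppose that the game with step functions $g_i^*$ has no NE. Let $g_i^k\downarrow g_i^*$ pointwise, where each $g_i^k$ satisfies Assumption 1. Then, for all large $k$, the game with the functions $g_i^k$ has no NE.*

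*Proof:* Otherwise, along a subsequence, equilibria $\lambda^k$ and their QoS vectors converge to some $(\lambda,q)$. For each $K$ we have $q_i\le g_i^K(\lambda_i)$, so $q_i\le g_i^*(\lambda_i)$. Since (1) is continuous,

$$
r_i(\lambda,q)\ge r_i\big((t,\lambda_{-i}),(g_i^*(t),q_{-i})\big)\quad\text{for }0\le t<1-\textstyle\sum_{j\ne i}\lambda_j. \tag{12}
$$

The argument of Remark 3, applied to (12), shows that $\sum_j\lambda_j<1$ and that every $r_i(\lambda,q)$ is positive. Hence $r_i$ is strictly increasing in $q_i$, and (12) with $t=\lambda_i$ gives $q_i=g_i^*(\lambda_i)$. By left-continuity, (12) also holds at the right endpoint. Thus $\lambda$ is an NE for the step functions, a contradiction. ∎

In Lemma 3, a constant $g_i^*$ can be left unchanged. An inequality $g_i^*<q_1$ is preserved for large $k$, because $g_i^k(0)\to g_i^*(0)$.

## Appendix B: Proofs of Theorem 1 and Corollary 1

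*Proof of Theorem 1.* Let

$$
\Psi(x,y)=\partial_xR_1=[q_1-g(y)]\,m(x)+g(y)\,\ell_x(x+y).
$$

Then $\Psi(0,y)>0$. By Condition M, $\eta(\sigma+y)>1/\sigma$, so $\Psi(\sigma,y)=g(y)\ell_\sigma(\sigma+y)<0$. Take $x$ and $y^\pm$ from Lemma 2 with $\bar x=\sigma$. If $\Psi$ vanishes at $(x,y^+)$ or $(x,y^-)$, that point is an NE by Remark 2.

Suppose instead that $\Psi(x,y^+)>0>\Psi(x,y^-)$. Then $0<x<\sigma$, so $m(x)>0$ and $\ell_x(x+y^-)<0$. With (11), this gives

$$
1<x\,\eta(x+y^-)\le x\,\eta(x+y^+).
$$

The entrant's first-order condition and $g'\le0$ give $y^\pm\eta(x+y^\pm)\le1$. Thus $y^\pm\in J(x)$, and Condition M yields $y^-\le y^+$.

Both shares are best responses, so $R_e(x,y^+)=R_e(x,y^-)$. The monotonicity of (6) therefore gives $g(y^+)D(x,y^+)\ge g(y^-)D(x,y^-)$. By (5), $\Psi(x,y^+)\le\Psi(x,y^-)$, a contradiction. ∎

*Proof of Corollary 1.* Apply (8) with $y=\min\{s,1/2\}$ and $x=s-y$. Since $g'\le0$, we obtain $\min\{s,1/2\}\,\kappa(s)\le1$. This implies Condition R.

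Since $f$ is non-increasing, $z$ is convex. Hence $z(s)\le(1-s)v(s)$, that is, $\eta(s)\ge1/(1-s)$. In particular, $\sigma\le1/2$. For $s>1/2$, we get $\eta(s)>2\ge\kappa(s)$. On $[0,1/2]$, $m$ is strictly decreasing by (2), so $\eta(s)>1/s\ge\kappa(s)$ for $\sigma<s\le1/2$. Thus Condition M holds.

Finally, (7) says that $\partial_y[g(y)D(x,y)]\ge0$ on $[0,1/2]^2$. This square contains every $(x,y)$ with $x\in(0,\sigma)$ and $y\in J(x)$. ∎

## Appendix C: Proof of Theorem 2

Sufficiency is Theorem 1 with $\mu=1$. Necessity rests on the following lemma.

**Lemma 4.** *Suppose that Condition R holds. Let $x_0,y_0>0$ and $s_0=x_0+y_0<1$ satisfy*

1. *$m(x_0)\,\ell_{x_0}(s_0)<0$;*
2. *$\min\{y_0,s\}\,\eta(s)<1$ for all $s\in[0,s_0]$;*
3. *$\eta'(s_0)\,\partial_y\phi(x_0,y_0)<0$.*

*Then the game with $q_1=1$ has no NE for some $g<1$ satisfying Assumption 1.*

*Proof:* Let $\psi(x,y,b)=(1-b)m(x)+b\,\ell_x(x+y)$ be the incumbent's marginal revenue when the entrant's QoS is $b\in(0,1)$. By Remark 2, $\partial_x\psi<0$ for $y>0$. By hypothesis 1, $\psi(x_0,y_0,b_0)=0$ for some $b_0\in(0,1)$. Put

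$$
\pi=b_0y_0z(s_0),\qquad b(y)=\frac{\pi}{y\,z(x_0+y)},\qquad y_\pm=y_0\pm\delta,\qquad b_\pm=b(y_\pm),
$$

where $\delta>0$ is small. Hypothesis 2 gives $b'(y_0)<0$, so $b_+<b_-<1$.

Let $x_\pm$ solve $\psi(x_\pm,y_\pm,b_\pm)=0$. These solutions exist, are unique, and tend to $x_0$ as $\delta\to0$. We have $\psi(x_0,y,b(y))=m(x_0)-\pi\phi(x_0,y)$. By hypothesis 3, $x_+-x_0$ therefore has the sign of $\eta'(s_0)$, and $x_--x_0$ has the opposite sign. The function

$$
\Gamma(x)=\log\frac{b_+\,y_+\,z(x+y_+)}{b_-\,y_-\,z(x+y_-)}
$$

vanishes at $x_0$. Between $x_-$ and $x_+$, its derivative $\eta(x+y_-)-\eta(x+y_+)$ has the sign of $-\eta'(s_0)$. Hence

$$
\Gamma(x_+)<0<\Gamma(x_-). \tag{13}
$$

Let $g^*$ equal $b_-$ on $[0,y_-]$, $b_+$ on $(y_-,y_+]$, and $0$ beyond. Suppose that $(x,y)$ is an NE for $g^*$, and put $s=x+y$. By Remark 3, there is $j\in\{+,-\}$ with $g^*(y)=b_j$, $0<y\le y_j$, and $\psi(x,y,b_j)=0$.

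We claim that $s\le x_j+y_j$. Otherwise, $x\ge s-y_j>x_j$. Both $m(t)$ and $\ell_t(s)$ are non-increasing in $t$, so

$$
0=\psi(x,y,b_j)\le\psi(s-y_j,y_j,b_j)<\psi(x_j,y_j,b_j)=0,
$$

which is impossible.

By hypothesis 2 and continuity, the claim gives $y\,\eta(s)<1$ when $\delta$ is small. The entrant thus gains from a slightly larger share at the same QoS, unless $y=y_j$. Hence $(x,y)=(x_j,y_j)$. By (13), the entrant then prefers the other share in $\{y_-,y_+\}$. So there is no NE for $g^*$, and Lemma 3 completes the proof. ∎

Now suppose that (9) fails at some $x_0\in(0,\sigma)$ and $y_0\in J(x_0)$. After decreasing $y_0$ slightly if necessary, we may assume that $y_0\eta(s_0)<1$.

Hypothesis 1 holds because $m(x_0)>0>\ell_{x_0}(s_0)$. Hypothesis 2 holds because $s\eta(s)<1$ for $s<\sigma$, while $\eta(s)\le\eta(s_0)$ on $[\sigma,s_0]$. Hypothesis 3 holds because $\eta'(s_0)>0$ and $\partial_y\phi(x_0,y_0)<0$. Lemma 4 therefore applies. ∎

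## Appendix D: Proof of Theorem 3

Let $y$ be the entrant's share, and let $X_i=\lambda_1+\dots+\lambda_i$ and $x=X_N$. The entrant earns $R_e(x,y)$. By (1), the marginal revenue of incumbent $i$ is $L_i(\lambda_i)$, where

$$
L_i(t)=g(y)\,\ell_t(x+y)+[q_N-g(y)]\,\ell_t(x)+\sum_{l=i}^{N-1}(q_l-q_{l+1})\,\ell_t(X_l). \tag{14}
$$

By Lemma 1(a) and Remark 2, it suffices to find shares with $y\in B(x)$ and $L_i(\lambda_i)=0$ for all $i$.

*Step 1 (Backward recursion).* Given $(x,y)$ with $x+y<1$, set $X_N=x$. For $i=N,\dots,1$, define $L_i$ by (14), with each $X_l$ replaced by $\max\{X_l,0\}$. Let $t_i$ be the root of $L_i$, and set $X_{i-1}=X_i-t_i$.

Each $L_i$ is a non-zero, non-negative combination of decreasing affine functions $t\mapsto\ell_t(u)$, whose roots are $1/\eta(u)$. Hence $t_i$ is positive, depends continuously on $(x,y)$, and is at most the largest of those roots.

Put $\Psi(x,y)=-X_0$. Then $\Psi(0,y)>0$. Since $\eta(u)\to\infty$ as $u\to1$, downward induction on $i$ shows that $t_i\to0$ as $x\to1$, uniformly in $y$. Hence $\Psi(\bar x,\cdot)<0$ for some $\bar x<1$.

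Take $x$ and $y^\pm$ from Lemma 2. If $\Psi$ vanishes at either point, then $0=X_0<X_1<\dots<X_N$ there, and $\lambda_i=t_i$ gives an NE. Otherwise, marking the two recursions by superscripts, we have

$$
X_0^+<0<X_0^-. \tag{15}
$$

We show that (15) is impossible. Note that it implies $0<t_i^-<X_i^-\le x$ for all $i$.

*Step 2 (Comparison for incumbent $N$).* Since $t_N^-<x$, we have $L_N^-(x)<0$. If $x<\sigma$, then $\ell_x(x)>0$, and hence $1<x\,\eta(x+y^-)\le x\,\eta(x+y^+)$. So $x+y^\pm>\sigma$, and this also holds when $x\ge\sigma$. By Condition M and (11), $y^-\le y^+$.

Let $y\in[y^-,y^+]$ and $u\in[x,x+y]$. If $u\ge\sigma$, then $\eta(u)\le\eta(x+y)$ by Condition M. If $u<\sigma$, then $x<\sigma$, and

$$
\eta(u)<1/u\le1/x<\eta(x+y^-)\le\eta(x+y).
$$

Lemma 1(c) therefore gives $\phi_t(x,y^+)\ge\phi_t(x,y^-)$ for all $t\in[0,x]$. Now

$$
L_N(t)=q_N\,\ell_t(x)-R_e(x,y)\,\phi_t(x,y),
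$$

and $R_e(x,y^+)=R_e(x,y^-)>0$. Hence $L_N^+\le L_N^-$ on $[0,x]$.

*Step 3 (Comparison for all incumbents).* We show by downward induction that $X_i^+\ge X_i^-$ and that $L_i^+\le L_i^-$ on $[0,X_i^-]$. Step 2 gives the case $i=N$.

Assume the claim for $i$. Since $t_i^-<X_i^-$, we have $L_i^+(t_i^-)\le0$. Thus $t_i^+\le t_i^-$, and so $X_{i-1}^+\ge X_{i-1}^->0$. By (2) and Lemma 1(a), $\ell_t$ is decreasing on $[t,1]$. If $i>1$ and $0\le t\le X_{i-1}^-$, it follows that

$$
L_{i-1}^+(t)=L_i^+(t)+(q_{i-1}-q_i)\,\ell_t(X_{i-1}^+)\le L_i^-(t)+(q_{i-1}-q_i)\,\ell_t(X_{i-1}^-)=L_{i-1}^-(t).
$$

This completes the induction. At $i=1$ we obtain $X_0^+\ge X_0^-$, which contradicts (15). ∎

## Appendix E: Proof of Proposition 1

(a) Choose $\xi\in(0,1)$ with $\xi/(1+\xi)\le-\rho$. For $c>0$, let

$$
z(s)=(s+c)^{-\xi}-(1+c)^{-\xi}.
$$

The corresponding density is $f(\alpha)=\xi^{-1}[\alpha+(1+c)^{-\xi}]^{-(1+\xi)/\xi}$ on $[0,z(0)]$. It is decreasing, and $f^\rho$ is convex. Also, $\kappa(s)=(1+\xi)/(s+c)$, so Condition R holds and $m$ is strictly decreasing.

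As $c\to0$, we have $m(s)\to(1-\xi)s^{-\xi}-1$ for $s>0$, and hence $\sigma\to(1-\xi)^{1/\xi}>0$. Therefore $\sigma\kappa(\sigma)\to1+\xi$ and $\sigma^2\kappa'(\sigma)\to-(1+\xi)$. Using $\sigma\eta(\sigma)=1$, (2), and $\eta''=\eta'(2\eta-\kappa)-\eta\kappa'$, we obtain

$$
\sigma^2\eta'(\sigma)\to-\xi,\qquad \sigma^3\eta''(\sigma)\to1+\xi^2 .
$$

Fix $c$ so small that $\eta'(\sigma)<0<\eta''(\sigma)$. Since $m(\sigma)=0$,

$$
\phi(\sigma,y)=\sigma\,\frac{\eta(\sigma+y)-\eta(\sigma)}{y}.
$$

For sufficiently small $y_0>0$, we thus have $\partial_y\phi(\sigma,y_0)>0$, $\eta'(\sigma+y_0)<0$, $\ell_\sigma(\sigma+y_0)>0$, and $y_0\max_{[0,\sigma+y_0]}\eta<1$. These inequalities persist when $\sigma$ is replaced by a slightly larger $x_0$, for which $m(x_0)<0$. Lemma 4 applies.

(b) Let $\kappa$ be continuous, with $0\le\kappa\le1$ and $\kappa(0.58)=1$, and let it vanish outside an interval of length $\epsilon'\le\epsilon$. Define $v(s)=\exp(-\int_0^s\kappa)$ and $z(s)=\int_s^1v$. The corresponding density satisfies Assumption 2 and $1\le f\le e^\epsilon$. It is non-increasing because $\kappa\ge0$, and its hazard rate is non-decreasing because $s\kappa(s)\le1$. By Remark 1, Conditions R and M hold.

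As $\epsilon'\to0$, we have $v\to1$ and $z(s)\to1-s$ uniformly, and $\sigma\to1/2$. Take $(x,y)=(0.48,0.1)$. Then $\eta(x+y)\to1/0.42$, so $x<\sigma$ and $y\in J(x)$ for small $\epsilon'$. The left side of (9) tends to $0.052$. The right side tends to $0.1\,(1-0.1/0.42)>0.076$. Hence (9) fails, and Theorem 2 applies. ∎

## Appendix F: Proof of Theorem 4

The function $\alpha f(\alpha)$ is non-decreasing if and only if $\eta$ is non-decreasing.

### Sufficiency

Put $\pi_i(y)=y\,g_i(y)\,z(y)$ and $A(x,y)=x[z(x)-z(x+y)]$. Then $\partial_xA=D\ge0$ by Lemma 1, and

$$
R_1(x,y)=\pi_1(x)-\min\{g_1(x),g_2(y)\}\,A(x,y).
$$

A symmetric formula holds for $R_2$. Define

$$
Y_i=\{y\in[0,1]:\ \pi_i(y)\ge\pi_i(u)\text{ for all }u\le y\}.
$$

This is a non-empty compact subset of $[0,1)$.

*Step 1 (Best responses lie in $Y_i$).* Against a share $x<1$, we have

$$
R_2=\pi_2(y)\left[1-\min\Big\{1,\frac{g_1(x)}{g_2(y)}\Big\}\Big(1-\frac{z(x+y)}{z(y)}\Big)\right].
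$$

The bracket is non-increasing in $y$, because $g_2$ is non-increasing and $\eta$ is non-decreasing. It is positive at a best response. Hence every best response lies in $Y_2$. The same argument applies to $\mathcal S_1$.

*Step 2 (Comparison on $Y_2$).* Let $y<y'$ belong to $Y_2$, and put $b=g_2(y)$ and $b'=g_2(y')$. We claim that

$$
b\,D(t,y)\le b'D(t,y')\qquad\text{for }0\le t\le1-y'. \tag{16}
$$

This is clear for $y=0$, where $D=0$. For $y>0$,

$$
b\,D(t,y)=\pi_2(y)\int_0^1h(\tau y)\,\frac{z(\tau y)}{z(y)}\,d\tau,\qquad h(u)=\eta(u)\,\frac{v(t+u)}{v(u)}\,[1-t\kappa(t+u)].
$$

Each of the three factors of $h$ is positive and non-decreasing in $u$, since $\eta$ is non-decreasing and Lemma 1(a) holds. The ratio $z(\tau y)/z(y)$ has logarithmic derivative $\eta(y)-\tau\eta(\tau y)\ge0$. Together with $\pi_2(y)\le\pi_2(y')$, this proves (16).

*Step 3 (The largest best response is non-increasing).* Let $x$ and $x'$ be the largest best responses to $y$ and $y'$, and suppose that $x<x'$. Then $x'+y'\le1$, so all four combinations of these shares are feasible. Put $a=g_1(x)$ and $a'=g_1(x')\le a$. We show that $R_1(x',y)\ge R_1(x,y)$, which contradicts the choice of $x$.

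*Case 1 ($a'\ge b'$):* Write

$$
R_1(t,y)=\pi_1(t)-b\,A(t,y)+\max\{b-g_1(t),0\}\,A(t,y).
$$

The last term is non-decreasing in $t$. By (16),

$$
R_1(x',y)-R_1(x,y)\ge\pi_1(x')-\pi_1(x)-b'\!\int_x^{x'}\!D(t,y')\,dt=R_1(x',y')-R_1(x,y')\ge0 .
$$

*Case 2 ($a'<b'$):* Here $R_1(x',y')=a'x'z(x'+y')>0$ and $R_1(x',y)=a'x'z(x'+y)$. Let $\omega=z(x+y)/z(x+y')$. Since $\eta$ is non-decreasing, $R_1(x',y)\ge\omega R_1(x',y')$. Moreover,

$$
\frac{R_1(x,y)}{z(x+y)}=x\left[a+\max\{a-b,0\}\Big(\frac{z(x)}{z(x+y)}-1\Big)\right],
$$

which does not decrease when $(y,b)$ is replaced by $(y',b')$. Hence

$$
R_1(x,y)\le\omega R_1(x,y')\le\omega R_1(x',y')\le R_1(x',y).
$$

By symmetry, both largest best responses are non-increasing. Their composition is a non-decreasing map of $Y_1$ into itself. A non-empty compact subset of $\mathbb R$ is a complete lattice, so this map has a fixed point by Tarski's theorem [17]. The fixed point and the largest best response to it form an NE.

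### Necessity

We use a construction that also serves for Theorem 5. Fix a *base point*, consisting of positive QoS levels $q_i$ and positive shares $\lambda_i$ with total $\bar s<1$, such that

$$
\min\{s,\max_i\lambda_i\}\,\eta(s)<1\qquad\text{for all }s\in[0,\bar s]. \tag{17}
$$

By (1) and (17), each revenue has a positive derivative in the NSP's own share when all QoS levels are held fixed. This holds for any positive QoS levels and any shares at most slightly above their base values.

Call some of the NSPs *active*, and require the QoS level of each active NSP to differ from all other levels. For active $i$, let $\gamma_i(t)$ be the QoS that keeps $r_i$ at its base value when $\mathcal S_i$ alone moves to the share $t$. Near the base point, $r_i$ is $C^2$ in the shares and affine in $q_i$ with positive slope. Thus $\gamma_i$ is $C^2$ and strictly decreasing near $\lambda_i$. Let $\hat r_i$ be the revenue as a function of the active shares $t_j$ when the active QoS levels are $\gamma_j(t_j)$. Let $M_{ij}=\partial_i\partial_j\hat r_i$ at the base point.

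**Lemma 5.** *There are QoS functions satisfying Assumption 1 for which no NE exists, in each of the following cases:*

*(a) two NSPs are active, and $M_{12}M_{21}<0$;*

*(b) three NSPs are active, $M_{ij}<0$ for all $i\ne j$, and $M_{12}M_{23}M_{31}\ne M_{13}M_{21}M_{32}$.*

*Proof:* Fix $\delta_i>0$ and a small $\epsilon>0$. Give each active NSP two steps, ending at $\lambda_i\pm\epsilon\delta_i$, with heights $\gamma_i(\lambda_i\pm\epsilon\delta_i)$. Give every other NSP one step of height $q_i$ ending at $\lambda_i$. All QoS functions are zero beyond their last step.

By Remark 3 and (17), every NSP is at the right end of one of its steps in any NE. The active NSPs thus choose signs $\tau_i\in\{-1,1\}$. Since $\partial_i\hat r_i=0$ when the other NSPs are at their base values, the gain of $\tau_i=1$ over $\tau_i=-1$ is

$$
2\epsilon^2\delta_i\sum_{j\ne i}M_{ij}\delta_j\tau_j+o(\epsilon^2).
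$$

In case (a), one NSP strictly prefers equal signs and the other strictly prefers opposite signs.

In case (b), relabel the NSPs so that $|M_{12}M_{23}M_{31}|>|M_{13}M_{21}M_{32}|$. We can then choose the $\delta_i$ so that $|M_{i,i+1}|\,\delta_{i+1}>|M_{i,i-1}|\,\delta_{i-1}$ for each $i$, with indices modulo $3$. An NE would need $\tau_i=-\tau_{i+1}$ for all three $i$, which is impossible.

In both cases, Lemma 3 completes the proof. ∎

Suppose now that $f$ is log-concave and that $\eta'<0$ somewhere. By (2) and Lemma 1(a), $\kappa/\eta$ exceeds one at some point of $[0,\sigma)$ and is less than one at $\sigma$. Choose $x\in(0,\sigma)$ with $1<\kappa(x)/\eta(x)<2$. For small $y>0$, we have $x+y<\sigma$ and $\eta'(x+y)<0$. By (10) and Lemma 1(b), we also have $\partial_y\phi(x,y)>0$.

Take the base shares $(x,y)$ and any $q_1>q_2>0$. Then (17) holds because $x+y<\sigma$. With $r_2$ denoting the base revenue of $\mathcal S_2$, we have $\gamma_2(t)=r_2/[t\,z(x+t)]$. Differentiation gives

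$$
M_{12}=-r_2\,\partial_y\phi(x,y)<0,\qquad M_{21}=-r_2\,\eta'(x+y)>0 .
$$

Lemma 5(a) applies. ∎

## Appendix G: Proof of Theorem 5

*Sufficiency.* If $f$ is uniform, then $z(s)=\beta(1-s)$, and (1) becomes

$$
r_i=\beta\lambda_i\Big[q_i-\sum_j\lambda_j\min\{q_i,q_j\}\Big].
$$

A feasible unilateral deviation changes the deviator's revenue by the same amount as it changes

$$
P(\lambda)=\beta\Big[\sum_i\lambda_i(1-\lambda_i)\,g_i(\lambda_i)-\sum_{i<j}\lambda_i\lambda_j\min\{g_i(\lambda_i),g_j(\lambda_j)\}\Big].
$$

Infeasible deviations yield zero. Hence a maximizer of $P$ over the compact feasible set is an NE.

*Necessity.* Suppose that $f$ is not uniform, and let $s^*=\sup\{s:\kappa(s)\ne0\}$. Either $\kappa(s^*)=0$, or $s^*=1$, near which $\kappa$ is bounded and $\eta\to\infty$. In both cases, there is $S\in(0,1)$ with $0<|\kappa(S)|<\eta(S)$. By (2) and (10), $\eta'(S)$ and $\partial_y\phi_0(S,0)$ are positive and unequal.

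We construct a base point for Lemma 5(b). The inactive NSPs have QoS $3$ and total share $S$. There are enough of them to make each share small. The three active NSPs have QoS levels $q_1=2$, $q_2=1$, and $q_3\in(0,1)$, and small shares $\lambda_1,\lambda_2,\lambda_3$. Then (17) holds. Put $s_0=S$, $s_j=s_{j-1}+\lambda_j$, and $E_j=q_j[z(s_{j-1})-z(s_j)]$. By (1),

$$
r_1=\lambda_1[q_1z(s_1)-E_2-E_3],\qquad r_2=\lambda_2[q_2z(s_2)-E_3],\qquad r_3=\lambda_3q_3z(s_3).
$$

Fix $\lambda_3$ so small that $\eta'(S+\lambda_3)>0$ and $\partial_y\phi_0(S,\lambda_3)>0$.

We have $\gamma_3(t)=r_3/[t\,z(s_2+t)]$. When only $\mathcal S_3$ moves, $E_3$ therefore equals $r_3\phi_0(s_2,t)$. Differentiation gives

$$
M_{31}=M_{32}=-r_3\,\eta'(s_3),
$$

$$
M_{13}=-r_3\big[\partial_y\phi_0(s_2,\lambda_3)+O(\lambda_1)\big],\qquad M_{23}=-r_3\big[\partial_y\phi_0(s_2,\lambda_3)+O(\lambda_2)\big].
$$

The implied constants are uniform in $q_3$ and in small $\lambda_1,\lambda_2$.

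The term $\lambda_1q_1z(s_1)$ does not contribute to $M_{12}$. Fix $\lambda_2$, and let $\lambda_1\to0$ and then $q_3\to0$. The term $E_3$ and its derivatives vanish in the limit, and $\gamma_2(t)$ converges to $\lambda_2z(S+\lambda_2)/[t\,z(S+t)]$ together with its derivatives. Hence

$$
M_{12}\to-\lambda_2\,z(S+\lambda_2)\,\partial_y\phi_0(S,\lambda_2),\qquad M_{21}\to-\lambda_2\,z(S+\lambda_2)\,\eta'(S+\lambda_2).
$$

Now choose $\lambda_2$, then $q_3$, and then $\lambda_1$ sufficiently small. All six numbers $M_{ij}$ are negative, and the ratio $M_{12}M_{23}M_{31}/(M_{13}M_{21}M_{32})$ is arbitrarily close to

$$
\frac{\partial_y\phi_0(S,0)}{\eta'(S)}=\frac{\eta(S)-\kappa(S)/2}{\eta(S)-\kappa(S)}\ne1 .
$$

Lemma 5(b) gives QoS functions for which no NE exists. ∎
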